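\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{W}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\Reg}{\mathbf{R}_T}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Dl}{\Delta_{\mathrm{lead}}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

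\title{RE-Net: Dimension-Free Regret at and below $\sqrt{T}$\\ in Neural Contextual Bandits with Independent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural contextual bandits in the model of EE-Net (Ban et al., 2022), where the $n$ arms of each round are independent draws from one unknown distribution. The main theorem of that work asserts $\calo(\sqrt{T\log T})$ regret with no dependence on the input or effective dimension. We show that no algorithm has this guarantee in the stated generality. For reward functions of bounded neural tangent kernel norm, the established dimension-free rate is $T^{3/4}$. We propose RE-Net, a rank-aware exploration strategy that uses the independence of the arms to go well below that rate. When distinct expected rewards are separated by a gap, its regret is $\widetilde{\calo}(T^{(n-1)/(2n-1)})$. This is polynomially smaller than $\sqrt T$ for each fixed $n$, and equals $\widetilde{\calo}(T^{1/3})$ for two arms. When the expected reward of a random arm has a bounded density, its regret is $\calo(\sqrt{T\log T})$, with another factor $\sqrt{\log T}$ if $n=2$. RE-Net is trained by gradient descent and need not know which case holds. We prove that both exponents are optimal, and that neither is attainable with dependent arms.
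\end{abstract}

\section{Introduction}

The stochastic contextual multi-armed bandit is a basic model of sequential decision making, used for instance in recommendation and advertising. A learner sees $n$ arms per round, each described by a context vector. It plays one of them and observes the reward of that arm only. Its performance over $T$ rounds is measured by the regret against the best arm of each round.

A good learner must balance exploitation of its current estimate against exploration of arms that it may have misjudged. For linear rewards, Upper Confidence Bound (UCB) methods achieve regret of order $\sqrt T$ times a power of the input dimension $d$, up to logarithms \citep{abbasi}. For non-linear rewards, NeuralUCB \citep{zhou} and NeuralTS \citep{zhang} use a wide network and replace $d$ by the effective dimension $\tilde d$ of the Neural Tangent Kernel (NTK). On high-dimensional data $\tilde d$ can be nearly linear in $T$, and these bounds are then vacuous.

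EE-Net \citep{ban22} was designed to remove this dependence. It adds a second network that learns the residual of the first. Theorem 1 of that paper states that its regret is $\calo(\sqrt{T\log T})$, free of both $d$ and $\tilde d$, when the arms are drawn i.i.d.\ and are separated from each other. The statement places no restriction on the reward function, and we show that it is false. Even with a bound on the NTK norm, the worst-case dimension-free regret has order $T^{3/4}$. This leaves two questions about the model of EE-Net. When is dimension-free $\sqrt T$ regret possible, and can one do better?

We answer both with a new strategy, RE-Net. Our starting point is that an arm at quantile $u$ of the learner's own scores leads its round with probability $u^{n-1}$. Most arms are therefore explored for free, and the learner should pay only for exploring arms of low rank. Our contributions are as follows.
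\begin{enumerate}
\item We propose RE-Net, which combines a reward estimate of small fourth-moment error with rank-aware exploration. It needs no separability or diversity of the contexts, and no eigenvalue condition.
\item We prove two dimension-free regret bounds that hold for every arm distribution. They give $\widetilde{\calo}(T^{(n-1)/(2n-1)})$ under a reward gap, and $\widetilde{\calo}(\sqrt T)$ under a bounded reward density.
\item We prove lower bounds for all algorithms. The first rate is optimal up to logarithms jointly in $T$, $n$, the gap and the norm. The second is optimal up to logarithms and a factor $\sqrt n$. With dependent arms, the regret in these two cases can be $\Omega(\sqrt T)$ and $\Omega(T^{3/4})$.
\end{enumerate}
Sec.~\ref{sec:prob} defines the problem, Sec.~\ref{sec:method} describes RE-Net, and Sec.~\ref{sec:analysis} states the results. The proofs are in the appendices.

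\section{Related Work}

\para{Constrained Contextual Bandits.}
Bounds for linear and kernel rewards usually involve a dimension or an information gain \citep{abbasi,valko}. The exception is inverse gap weighting \citep{abe,foster20}, which gives dimension-free regret $\calo(\sqrt n\,T^{3/4})$ for rewards of bounded norm. \citet{simchi} run it in epochs with offline regression. \citet{foster21} tune its exploration parameter from observed contexts to adapt to a gap. Their improvement over $\sqrt T$ requires a small disagreement coefficient, which they show is necessary for general contexts. We take the epoch scheme, the weighting of arms by estimated gaps, and the idea of tuning on contexts from these works.

Free exploration has been studied for greedy linear bandits under diversity or smoothing assumptions \citep{bastani,kannan}, with bounds that depend on $d$. In supervised ranking, \citet{clemencon} observed that a bounded density of the regression function yields fast rates. Our density bound uses the same effect under bandit feedback.

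\para{Neural Bandits.}
\citet{zhou}, \citet{zhang} and \citet{kassraie} analyze wide networks through the NTK \citep{jacot,arora} and pay for its effective dimension or information gain. The journal version of EE-Net \citep{ban26} states a bound of order $\sqrt{T\Psi}$, where $\Psi$ is the best squared error of a network class on the realized rewards. \citet{deb} note that online gradient descent with inverse gap weighting gives $\calo(\sqrt n\,T^{3/4})$, and state $\widetilde{\calo}(\sqrt{nT})$ for a perturbed network. By Theorem~\ref{thm:lower}(c), no bound of the latter form holds uniformly over reward functions and dimensions. To our knowledge, neither of our two rates was previously known for this model.

\section{Problem Definition}\label{sec:prob}

Let $n,T\ge2$, with $T$ known. As in the analysis of \citet{ban22}, the pairs $(\bx_{t,i},r_{t,i})$ for $t\in[T]$ and $i\in[n]$ are drawn i.i.d.\ from an unknown distribution $\cald$, and
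\begin{equation}
\E[r_{t,i}\mid \bx_{t,i}]=h(\bx_{t,i})
\end{equation}
for an unknown function $h$. In round $t$ the learner sees $\mathbf X_t=(\bx_{t,1},\dots,\bx_{t,n})$, plays one arm $\bx_t$, and receives its reward $r_t$. The pseudo regret is
\begin{equation}
\Reg=\E\Big[\sum_{t=1}^T\Big(\max_{i\in[n]}h(\bx_{t,i})-h(\bx_t)\Big)\Big].
\end{equation}
The expectation includes the learner's initialization and other randomness.

\para{Notation.}
For a generic round $\mathbf X=(\bx_1,\dots,\bx_n)$, the gap of arm $i$ is $\Delta_i=\max_{i'}h(\bx_{i'})-h(\bx_i)$. We also write $\cald$ for the law of a single context. Apart from a norm bound, our guarantees depend on the instance only through
\begin{equation}
\kappa(\Delta)=\pr\big(\exists i:\ 0<\Delta_i<\Delta\big),\qquad
q(\varepsilon)=\sup_{v\in\mathbb R}\ \pr_{\bx\sim\cald}\big(v\le h(\bx)\le v+\varepsilon\big).
\end{equation}
The letter $C$ denotes an absolute constant that may change from line to line.

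\section{Proposed Method: RE-Net}\label{sec:method}

RE-Net has three components: an exploitation network, an exploration rule, and a decision-maker. Given a bound $S\ge1$ on the norm of $h$ (Assumption~\ref{ass}), set
\[
\Lambda=\lceil64\log(nT)\rceil,\qquad V=nS^2\Lambda,\qquad \tau_j=2^j\lceil V\rceil .
\]
Epoch $j\ge0$ consists of three blocks of $\tau=\tau_j$ rounds, all played with one policy. Each block is used to fit one component of the next policy.

\para{1) Exploitation Net.}
Let $f(\cdot;\bth)$ be a network with random initialization $\bth_0$. We use the centered and scaled output $F(\bx;\bth)=\alpha\,(f(\bx;\bth)-f(\bx;\bth_0))$, as in \citet{chizat}. On the first block, we run gradient descent from $\bth_0$ with learning rate $\eta$ on the loss $\frac1{2\tau}\sum_t(F(\bx_t;\bth)-r_t)^2$. Let $F_k$ be the function obtained after $2^k$ steps, for $0\le k\le K=\lfloor\log_2(\tau/\Lambda)\rfloor$. With $a_k=\sqrt{2^k\Lambda/\tau}$, define
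\begin{equation}\label{eq:agg}
y_0=F_0(\bx),\qquad y_k=\text{the point of }[F_k(\bx)-2a_k,\,F_k(\bx)+2a_k]\text{ nearest to }y_{k-1}.
\end{equation}
The \emph{score} $g(\bx)$ is $y_K$ clipped to $[0,1]$.

\para{2) Exploration Rule.}
An arm of score $v$ has the highest score in its round, ties included, with probability $P(v)=\pr_{\bx\sim\cald}(g(\bx)\le v)^{n-1}$. We estimate $P$ from the contexts of the second block by
\begin{equation}\label{eq:phat}
\hP(v)=\frac1\tau\Big(\Lambda+\#\big\{t:\ \max_{2\le i\le n}g(\bx_{t,i})\le v\big\}\Big).
\end{equation}
In a round $\mathbf X$, write $g_i=g(\bx_i)$, $g_{\max}=\max_ig_i$ and $\hD_i=g_{\max}-g_i$. Arms with $\hD_i=0$ are called \emph{leaders}. For a radius $\gamma>0$, the weights and the \emph{explored set} are
\begin{equation}\label{eq:rule}
w_i=\Big(\frac{\gamma}{\max\{\gamma,\hD_i\}}\Big)^3,\qquad
I=\Big\{i:\ \hP(g_i)<\min\big\{w_i,\ \hP(g_{\max})/8\big\}\Big\}.
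\end{equation}
Thus an arm is explored only if it rarely leads, compared both with its weight and with the current leader. A leader is never in $I$.

\para{3) Decision-maker.}
Each $i\in I$ is played with probability $w_i/n$. The remaining probability is split evenly among the leaders, so each leader receives at least $1/n$. The radius is chosen from the contexts of the third block. Let
\begin{equation}\label{eq:psi}
\psi_\gamma(\mathbf X)=\frac1n\sum_{i\in I}w_i^2\hD_i^4\in[0,1],\qquad \Gamma=\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}.
\end{equation}
We take the largest $\gamma\in\Gamma$ with $\sum_t\psi_\gamma(\mathbf X_t)\le C_0V$, where $C_0$ is an absolute constant. If there is none, we take $\min\Gamma$.

\begin{algorithm}[t]
\caption{RE-Net}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $S$, network $f$, output scale $\alpha$, learning rate $\eta$
\State Draw $\bth_0$; let the current policy be uniform over the $n$ arms
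\For{$j=0,1,2,\dots$}
\State Play the current policy for three blocks of $\tau_j$ rounds, halting after round $T$
\State Block 1: train the network and form the score $g$ by \eqref{eq:agg}
\State Block 2: form $\hP$ by \eqref{eq:phat}
\State Block 3: choose $\gamma$ by the test following \eqref{eq:psi}
\State Replace the current policy by the decision-maker for $(g,\hP,\gamma)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[\textbf{Upward and downward corrections}]
EE-Net moves its estimate up or down by a learned residual. Rule \eqref{eq:agg} does this repeatedly, but accepts only the part of each correction that exceeds the noise level. It is a version of pointwise adaptation \citep{lepski}, applied to the stopping time of gradient descent.
\end{remark}

\begin{remark}[\textbf{Computation}]
Training takes $\calo(T/\Lambda)$ gradient steps in total. A policy stores $\calo(\log T)$ networks and at most $T$ scalars. No gradient outer product matrix is formed.
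\end{remark}

\section{Regret Analysis}\label{sec:analysis}

We use the network of \citet{ban22}, with depth $L\ge2$, width $m$ and ReLU activation $\sigma$:
\begin{equation}
f(\bx;\bth)=\bw_L\,\sigma(\bw_{L-1}\cdots\sigma(\bw_1\bx)).
\end{equation}
At initialization the entries are independent, with law $\mathcal N(0,2/m)$ in $\bw_1,\dots,\bw_{L-1}$ and $\mathcal N(0,1/m)$ in $\bw_L$. The normalized NTK is $H=\Theta_L/L$, where $s_1=\Theta_1=\langle\bx,\bx'\rangle$ and
\[
s_{l+1}=s_lk_0(s_l)+\tfrac1\pi\sqrt{1-s_l^2},\qquad \Theta_{l+1}=\Theta_lk_0(s_l)+s_{l+1},\qquad k_0(s)=1-\tfrac1\pi\arccos s .
\]
It satisfies $H(\bx,\bx)=1$ on the unit sphere.

\begin{assumption}\label{ass}
Almost surely $\|\bx_{t,i}\|_2=1$ and $r_{t,i}\in[0,1]$. The function $h$ agrees $\cald$-almost everywhere with a function of norm at most $S$ in the reproducing kernel Hilbert space of $H$. The bound $S\ge1$ is known.
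\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $C_0$ be a sufficiently large absolute constant, and suppose
\begin{equation}\label{eq:cond}
m\ge CL^6(nT)^4\log(LnT),\qquad \alpha\ge C^Lm^{3/2}(nT)^{11},\qquad \eta=1/(2L\alpha^2).
\end{equation}
Put $\varepsilon=(V/T)^{1/4}$. Put $\chi=1$ if $n\ge3$, and $\chi=\log(4T)$ if $n=2$. Then Algorithm~\ref{alg} satisfies both
\begin{align}
\Reg&\le CT\Big[\Delta\,(\varepsilon/\Delta)^{\frac{4n}{2n-1}}+\varepsilon\,\kappa(\Delta)^{3/4}\Big]\quad\text{for every }\Delta\in(0,1],\label{eq:a}\\
\Reg&\le CT\varepsilon\,\min\big\{1,\ \sqrt\chi\,n\,q(\varepsilon)\big\}.\label{eq:b}
\end{align}
\end{theorem}

Substituting $\kappa(\Delta)=0$ or $q(\varepsilon)\le B\varepsilon$ gives the two main cases.

\begin{corollary}\label{cor}
If every nonzero gap is at least $\Delta\in(0,1]$ almost surely, with ties allowed, then
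\[
\Reg\le C\,\Delta^{-\frac{2n+1}{2n-1}}\big(nS^2\log(nT)\big)^{\frac n{2n-1}}\;T^{\frac{n-1}{2n-1}} .
\]
If $h(\bx)$ has a density bounded by $B$, then $\Reg\le Cn^{3/2}BS\sqrt{\chi T\log(nT)}$.
\end{corollary}

\begin{theorem}\label{thm:lower}
There are $c_L,S_L>0$, depending only on $L$, with the following property. Let $S\ge S_L$ and $\varepsilon_0=(nS^2/T)^{1/4}$. For every algorithm, each of the following instances exists in a sufficiently large dimension. Those in (a), (b) and (d) satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If $\varepsilon_0\le\Delta\le1/4$: an instance with $\kappa(\Delta)=0$ and $\Reg\ge c_LT\Delta(\varepsilon_0/\Delta)^{4n/(2n-1)}$.
\item[(b)] If $B\ge4$ and $T\ge(nB)^4S^2$: an instance in which $h(\bx)$ has density at most $B$ and $\Reg\ge c_LnBS\sqrt T$.
\item[(c)] With no norm bound: an instance with rewards in $[0,1]$ and $\Reg\ge T/768$, whose $nT$ contexts are orthonormal with probability at least $1-1/T$.
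\item[(d)] If $n=2$, $T\ge8^4S^2$, and the two arms of a round are exchangeable but may be dependent: an instance with $\kappa(1/4)=0$ and $\Reg\ge c_LS\sqrt T$, and an instance in which $h(\bx)$ has density at most $4$ and $\Reg\ge c_L\sqrt S\,T^{3/4}$.
\end{enumerate}
\end{theorem}

\para{Comparison with existing works.}
The table shows the dependence on $T$ and the dimension for rewards of bounded norm. Other parameters are fixed and logarithms are omitted.

\begin{center}
\begin{tabular}{lcc}
\toprule
&Reward gap&Bounded reward density\\
\midrule
NeuralUCB, NeuralTS (general bounds)&$\tilde d\sqrt T$&$\tilde d\sqrt T$\\
Inverse gap weighting (general bound)&$T^{3/4}$&$T^{3/4}$\\
Lower bound, dependent arms&$T^{1/2}$&$T^{3/4}$\\
\midrule
RE-Net, i.i.d.\ arms&$T^{(n-1)/(2n-1)}$&$T^{1/2}$\\
Lower bound, i.i.d.\ arms&$T^{(n-1)/(2n-1)}$&$T^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

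\begin{remark}
Orthonormal contexts satisfy the separability assumption of \citet{ban22}, with the operator suggested there and any $\rho\le1$. Conditioning on an event of probability $1-1/T$ changes the expected regret by $\calo(1)$. Hence Theorem~\ref{thm:lower}(c) contradicts their Theorem 1 with $\delta=1/T$, and some restriction on $h$ is necessary. Part (a) with $\Delta=\varepsilon_0$ gives regret of order $T^{3/4}$. So a norm bound alone does not suffice for $\sqrt T$ regret either.
\end{remark}

\begin{remark}
Under a gap, Corollary~\ref{cor} improves the rate claimed for EE-Net by a factor $T^{1/(4n-2)}$, up to logarithms. The exponent has a simple interpretation. Raising the play probability of the lowest fraction $p$ of the arms to $p^{n-1}$ costs about $p^n$ per round. Good arms of total mass about $1/(Tp^{n-1})$ can still go unnoticed. The two losses balance at $p=T^{-1/(2n-1)}$.
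\end{remark}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:upper} and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. The network enters the upper bound only through the following generalization bound.

\begin{lemma}\label{lem:reg}
Under the conditions of Theorem~\ref{thm:main}, the following holds with probability at least $1-C/T^2$ over $\bth_0$. Let $\mu$ be any law of $(\bx,r)$ with $r\in[0,1]$ and $\E[r\mid\bx]=h(\bx)$, whose $\bx$-marginal is at most $n\cald$. If $\Lambda\le\tau\le T$, then with probability at least $1-C/T^2$ the score fitted to $\tau$ i.i.d.\ samples from $\mu$ satisfies
\[
\E_{\bx\sim\mu}\big[(g(\bx)-h(\bx))^4\big]\le CS^2\Lambda/\tau .
\]
\end{lemma}

\begin{remark}
The usual dimension-free bound on the squared error has order $\tau^{-1/2}$. Lemma~\ref{lem:reg} implies it up to a logarithm, and also shows that errors of constant size have probability only $\widetilde{\calo}(1/\tau)$. The cubic weights in \eqref{eq:rule} are matched to the fourth power.
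\end{remark}

\section{Conclusion}

In the model of EE-Net, with rewards of bounded NTK norm, the optimal dimension-free regret exponent is $(n-1)/(2n-1)$ under a reward gap and $1/2$ under a bounded reward density. RE-Net attains both without knowing the gap or the density. Our results are theoretical, concern the kernel regime, and assume a known norm bound. The logarithmic factors, and a factor $\sqrt n$ in the density case, remain open.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abe et al.(2003)]{abe} N. Abe, A. Biermann, P. Long. Reinforcement learning with immediate rewards and linear hypotheses. \emph{Algorithmica}, 2003.
\bibitem[Arora et al.(2019)]{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
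\bibitem[Ban et al.(2022)]{ban22} Y. Ban, Y. Yan, A. Banerjee, J. He. EE-Net: Exploitation-exploration neural networks in contextual bandits. \emph{ICLR}, 2022. arXiv:2110.03177.
\bibitem[Ban et al.(2026)]{ban26} Y. Ban, Y. Yan, A. Banerjee, J. He. Neural exploitation and exploration of contextual bandits. \emph{JMLR} 27, 2026.
\bibitem[Bastani et al.(2021)]{bastani} H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 2021.
\bibitem[Chizat et al.(2019)]{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Cl\'emen\c{c}on et al.(2008)]{clemencon} S. Cl\'emen\c{c}on, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics}, 2008.
\bibitem[Deb et al.(2024)]{deb} R. Deb, Y. Ban, S. Zuo, J. He, A. Banerjee. Contextual bandits with online neural regression. \emph{ICLR}, 2024.
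\bibitem[Foster and Rakhlin(2020)]{foster20} D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Foster et al.(2021)]{foster21} D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. \emph{COLT}, 2021.
\bibitem[Helmbold et al.(2000)]{helmbold} D. Helmbold, N. Littlestone, P. Long. Apple tasting. \emph{Information and Computation}, 2000.
\bibitem[Jacot et al.(2018)]{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Kannan et al.(2018)]{kannan} S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}, 2018.
\bibitem[Kassraie and Krause(2022)]{kassraie} P. Kassraie, A. Krause. Neural contextual bandits without regret. \emph{AISTATS}, 2022.
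\bibitem[Lepski et al.(1997)]{lepski} O. Lepski, E. Mammen, V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. \emph{Annals of Statistics}, 1997.
\bibitem[Simchi-Levi and Xu(2022)]{simchi} D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022.
\bibitem[Tropp(2015)]{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.
\bibitem[Valko et al.(2013)]{valko} M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. \emph{UAI}, 2013.
\bibitem[Zhang et al.(2021)]{zhang} W. Zhang, D. Zhou, L. Li, Q. Gu. Neural Thompson sampling. \emph{ICLR}, 2021.
\bibitem[Zhou et al.(2020)]{zhou} D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. \emph{ICML}, 2020.
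\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:upper}

We first prove the theorem and then the lemmas it uses. Unless stated otherwise, $\E$ and $\pr$ refer to a fresh round, with all fitted objects held fixed.

Fix a score $g$ with values in $[0,1]$ and a scale $\ell\in[1/T,1]$. Write $e_i=g(\bx_i)-h(\bx_i)$. The \emph{defect} of a round is the smallest $A\ge0$ such that
\begin{equation}\label{eq:defect}
|e_i|\le\Delta_i/4+b\quad\text{for all }i\in[n],\qquad\text{where } b=A^{1/4}\ell^{3/4}+A .
\end{equation}
Let $\Dl$ be the largest gap of a leader. Call $i\in I$ \emph{light} if $w_i\hD_i^3\le8\ell^3$, and put $Q=\frac1n\sum_{i\text{ light}}w_i\Delta_i$. Call $\hP$ \emph{calibrated} if
\begin{equation}\label{eq:cal}
\tfrac12\big(P(v)+\Lambda/\tau\big)\le\hP(v)\le2\big(P(v)+\Lambda/\tau\big)\quad\text{for all }v .
\end{equation}
In that case \eqref{eq:rule} gives
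\begin{equation}\label{eq:kept}
P(g_i)<2w_i\quad\text{and}\quad P(g_{\max})>2P(g_i)\qquad\text{for all }i\in I .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both bounds are trivial if $\varepsilon>1$, so let $\varepsilon\le1$. Put $B=q(\varepsilon)/\varepsilon$. An interval of length $t$ is covered by at most $1+t/\varepsilon$ intervals of length $\varepsilon$. Therefore
\begin{equation}\label{eq:anti}
\pr\big(h(\bx)\in[v,v+t]\big)\le B(t+\varepsilon),\qquad\text{and in particular } B\ge1/2 .
\end{equation}
Let $c$ be one of the functions
\[
c_1(\ell)=\kappa(\Delta)\,\ell+\Delta(\ell/\Delta)^{\frac{3n}{n-1}},\qquad c_2(\ell)=nB\varepsilon^2+\chi n^2B^2\ell^3,
\]
where $c_2$ is used only if $nq(\varepsilon)\le1$. By Lemmas~\ref{lem:gap} and~\ref{lem:dens}, for every score, radius and calibrated $\hP$,
\begin{equation}\label{eq:cost}
\E[\Dl+Q]\le C\big(\E A+c(\ell)\big).
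\end{equation}
We show that
\begin{equation}\label{eq:master}
\Reg\le C\Phi,\qquad \Phi=\inf_{\ell>0}\big\{Tc(\ell)+V/\ell^3\big\}.
\end{equation}

\emph{Scales.} The function $c$ is continuous and increasing, $c(1)\ge1$, and $c(t\ell)\ge t^6c(\ell)$ for $t\le1$. In particular $\Phi\ge\min\{T,V\}=V\ge1$. If no epoch is completed, then $T\le6V$ and \eqref{eq:master} holds. Otherwise let $J$ be the last completed epoch. Define $\ell_j$ and $\varphi_j$ by
\[
\varphi_j=c(\ell_j)=V/(\tau_j\ell_j^3).
\]
The properties of $c$ give
\begin{equation}\label{eq:scales}
\ell_j\le1,\qquad 2^{-1/3}\ell_j\le\ell_{j+1}\le2^{-1/9}\ell_j,\qquad \varphi_j\le2\varphi_{j+1}.
\end{equation}
Also $V/\ell_J^3=\tau_Jc(\ell_J)\le\Phi$, as one sees by treating $\ell\le\ell_J$ and $\ell>\ell_J$ separately. If $\ell_J<1/T$, then $\Phi\ge T$ and we are done. So assume that all $\ell_j$ with $j\le J$ lie in $[1/T,1]$.

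\emph{Good event.} Given the earlier epochs, the played pairs of epoch $j$ are i.i.d.\ with some law $\mu_j$. The choice of an arm does not depend on the current rewards, so $\mu_j$ meets the conditions of Lemma~\ref{lem:reg}. Apply that lemma and Lemma~\ref{lem:chern} to the three blocks in turn, each conditionally on the past. With probability at least $1-C/T$, in every completed epoch:
\begin{enumerate}
\item[(i)] the fitted score satisfies $\E_{\mu_j}(g-h)^4\le CV/(n\tau_j)$;
\item[(ii)] $\hP$ is calibrated;
\item[(iii)] for all $\gamma\in\Gamma$, each of $\sum_t\psi_\gamma(\mathbf X_t)$ and $\tau_j\E\psi_\gamma$ is at most twice the other plus $\Lambda$.
\end{enumerate}
Epochs that follow a failure contribute at most $C$ to $\Reg$. We bound the conditional regret of each epoch that is preceded by no failure.

\emph{Induction.} Let $\gamma_j$ be the radius fitted in epoch $j$. Let $A_j$ be the defect, at scale $\ell_j$, of the score fitted in that epoch. We claim that
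\begin{equation}\label{eq:ind}
\E A_j\le2C_1\varphi_j\qquad\text{and}\qquad\gamma_j\ge\ell_j,
\end{equation}
for an absolute constant $C_1$ that does not depend on $C_0$.

Let $w_i^-$ be the weights of the policy played during epoch $j$. For $j=0$ take $w_i^-=1$ and $A_{-1}=0$. Put $z=\ell_j^{-3}\sum_iw_i^-e_i^4$, where $e_i$ are the errors of the new score. By (i) and Lemma~\ref{lem:cover}, $\E z\le C\varphi_j$; for $j=0$ this follows from (i) alone. Lemma~\ref{lem:round}(1) applies, because $\gamma_{j-1}\ge\ell_{j-1}$ when $j\ge1$. It gives
\[
\E A_j\le\tfrac14\E A_{j-1}+C_1\varphi_j\le2C_1\varphi_j ,
\]
where the first inequality defines $C_1$ and the second uses \eqref{eq:scales}.

Next take $\gamma\in\Gamma\cap[\ell_j,2\ell_j]$. By Lemma~\ref{lem:round}(3) and \eqref{eq:cost},
\[
\tau_j\E\psi_\gamma\le C_2\tau_j\ell_j^3\varphi_j=C_2V,
\]
with $C_2$ independent of $C_0$. If $C_0\ge2C_2+1$, then by (iii) this $\gamma$ passes the test. Hence $\gamma_j\ge\ell_j$, which proves \eqref{eq:ind}.

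\emph{Summation.} The radius $\gamma_j$ also passes the test, so $\tau_j\E\psi_{\gamma_j}\le(2C_0+1)V$ by (iii). By Lemma~\ref{lem:round}(2), \eqref{eq:cost} and \eqref{eq:ind}, each round of epoch $j+1$ has expected regret at most $C\varphi_j$. That epoch has at most $6\tau_j$ rounds, and epoch $0$ has at most $6V$. By \eqref{eq:scales},
\[
\Reg\le C+6V+C\sum_{j=0}^JV/\ell_j^3\le CV/\ell_J^3\le C\Phi .
\]

\emph{Evaluation.} Recall that $V=T\varepsilon^4$. For $c=c_1$, take
\[
\ell=\min\Big\{\varepsilon\,\kappa(\Delta)^{-1/4},\ \Delta(\varepsilon/\Delta)^{\frac{4(n-1)}{3(2n-1)}}\Big\}
\]
in \eqref{eq:master}. This gives \eqref{eq:a}. Its case $\Delta=1$ gives $\Reg\le CT\varepsilon$, which proves \eqref{eq:b} when $nq(\varepsilon)>1$. Otherwise we may also take $c=c_2$ and $\ell^3=\varepsilon^2/(\sqrt\chi\,nB)$. Then $\Phi\le3\sqrt\chi\,TnB\varepsilon^2$, which completes \eqref{eq:b}.
\end{proof}

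The next lemma shows that the arms left out of $I$ are still sampled often enough. Here and below we use that a real random variable $Y$ with distribution function $G$ satisfies $\pr(G(Y)\le s)\le s$.

\begin{lemma}\label{lem:cover}
Let $\hP$ be calibrated with block size $\tau$. Let $\mu$ be the law of the arm played by the decision-maker for $(g,\hP,\gamma)$. For every function $D$ with values in $[0,1]$,
\[
\E\sum_{i=1}^nw_iD(\bx_i)\le35\,n\,\E_\mu D+34\,n\Lambda/\tau .
\]
\end{lemma}

\begin{proof}
Let $\pi_i$ be the probability of playing arm $i$. For $i\in I$ we have $w_i=n\pi_i$.

Now condition on $\bx_i$ and let $v=g_i$. The largest score $Y$ of the other arms has distribution function $P$. If $i\notin I$, then $w_i\le\hP(v)$ or $\hP(Y)\le\hP(g_{\max})\le8\hP(v)$. In the second case $P(Y)\le16\hP(v)$. Hence
\[
\E\big[w_i\mathbf 1\{i\notin I\}\mid\bx_i\big]\le17\hP(v)\le34\big(P(v)+\Lambda/\tau\big).
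\]
Arm $i$ is a leader with conditional probability $P(v)$, and then $\pi_i\ge1/n$. So $P(v)\le n\E[\pi_i\mid\bx_i]$. Multiply by $D(\bx_i)$, take expectations and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:round}
In every round, $b\le\ell/16+CA$, and for all $i$,
\begin{equation}\label{eq:compare}
\hD_i\le\tfrac54\Delta_i+2b,\qquad \Delta_i\le\tfrac43\hD_i+\tfrac83b\le\tfrac43\hD_i+\ell/6+CA .
\end{equation}
Moreover:
\begin{enumerate}
\item[(1)] Let $w_i^-$ be the weights of another score, with radius $\gamma^-$ and defect $A^-$ at scale $\ell^-$. Suppose $\ell\le\ell^-\le\min\{2\ell,\gamma^-\}$, and put $z=\ell^{-3}\sum_iw_i^-e_i^4$. Then $A\le A^-/4+Cz$. If instead all $w_i^-=1$, then $A\le Cz$.
\item[(2)] The expected gap of the played arm is at most $\Dl+Q+2\psi_\gamma/\ell^3+CA$.
\item[(3)] If $\gamma\le2\ell$, then $\psi_\gamma\le C\ell^3(Q+A)$.
\end{enumerate}
\end{lemma}

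\begin{proof}
We use the inequality
\begin{equation}\label{eq:young}
x^{1/4}y^{3/4}\le\beta y+\beta^{-3}x\qquad(x,y\ge0,\ \beta>0).
\end{equation}
With $\beta=1/16$ it gives the bound on $b$. By \eqref{eq:defect}, $g_{\max}$ is within $b$ of $\max_ih(\bx_i)$. Hence $|\hD_i-\Delta_i|\le\Delta_i/4+2b$, which gives \eqref{eq:compare}.

(1) Apply \eqref{eq:compare} to the other score. Its estimated gaps are at most $2\Delta_i+\ell+Z$, with $Z=CA^-$. Since $\gamma^-\ge\ell$, we get $w_i^-\ge\ell^3/(2\Delta_i+\ell+Z)^3$. If all $w_i^-=1$, this holds with $Z=0$. As $w_i^-e_i^4\le\ell^3z$,
\[
|e_i|\le z^{1/4}(2\Delta_i+\ell+Z)^{3/4}\le\Delta_i/4+512z+z^{1/4}\ell^{3/4}+z^{1/4}Z^{3/4}.
\]
Thus $A\le512z+z^{1/4}Z^{3/4}$. Apply \eqref{eq:young} with a small constant $\beta$.

(2) The leaders contribute at most $\Dl$ and the light arms contribute $Q$. Any other $i\in I$ has $w_i\hD_i^3>8\ell^3$. It therefore has $\hD_i>2\ell$, and so $\Delta_i\le2\hD_i+CA$. It also has $w_i\hD_i\le w_i^2\hD_i^4/\ell^3$. Sum over these arms and divide by $n$.

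(3) All arms of $I$ are light, because $w_i\hD_i^3\le\gamma^3$. If $\hD_i\le4A^{1/4}\ell^{3/4}$, then $w_i^2\hD_i^4\le256\ell^3A$. Otherwise \eqref{eq:compare} gives $\hD_i\le\frac52\Delta_i+4A$. In that case $w_i^2\hD_i^4\le8\ell^3w_i\hD_i\le\ell^3(20w_i\Delta_i+32A)$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\hP$ is calibrated, then $\E[\Dl+Q]\le C(\E A+c_1(\ell))$.
\end{lemma}

\begin{proof}
A light arm has $w_i\hD_i\le2\ell$. By \eqref{eq:compare}, for an absolute constant $C_3$,
\begin{equation}\label{eq:crude}
\Dl\le\max\{\ell,C_3A\},\qquad w_i\Delta_i\le3\ell+C_3A\quad\text{for light }i .
\end{equation}
If $\ell\ge\Delta$, then $\ell\le c_1(\ell)$ and we are done.

Let $\ell<\Delta$. If $\Dl>C_3A$, then $0<\Dl\le\ell<\Delta$. Hence $\E\Dl\le C_3\E A+\ell\kappa(\Delta)$. Light arms with $\Delta_i<\Delta$ contribute at most $3\ell\kappa(\Delta)+C_3\E A$ to $\E Q$.

Consider a light arm with $\Delta_i\ge\Delta$. By \eqref{eq:compare}, either $\Delta_i\le CA$ or $\hD_i\ge\Delta_i/2$. In the second case $w_i\le64\ell^3/\Delta_i^3$. Then $w_i\Delta_i\le64\ell^3/\Delta^2$, and $P(g_i)<128(\ell/\Delta)^3$ by \eqref{eq:kept}. Since $P^{1/(n-1)}$ is the distribution function of $g_i$, the last event has probability at most $128(\ell/\Delta)^{3/(n-1)}$. These arms therefore contribute at most $C\E A+C\Delta(\ell/\Delta)^{3n/(n-1)}$.
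\end{proof}

\begin{lemma}\label{lem:dens}
If $\hP$ is calibrated, \eqref{eq:anti} holds and $nB\varepsilon\le1$, then $\E[\Dl+Q]\le C(\E A+c_2(\ell))$.
\end{lemma}

\begin{proof}
Since $nB\varepsilon\le1$,
\begin{equation}\label{eq:absorb}
\ell\,n^2B^2(\ell+\varepsilon)^2\le4n^2B^2(\ell^3+\varepsilon^3)\le4c_2(\ell).
\end{equation}

\emph{The leader.} By \eqref{eq:crude}, it suffices to treat rounds with $0<\Dl\le\ell$. Break ties of $h$ by independent randomization. This gives each arm a rank $U_i$, uniform on $[0,1]$, such that $h(\bx_i)$ is a nondecreasing function of $U_i$ and the pairs $(\bx_i,U_i)$ are i.i.d.

Put $\tilde e_i=\min\{|e_i|,\ell\}$. The arm of highest rank has gap $0$, so its error is at most $b$. Treating $A\le\ell$ and $A>\ell$ separately shows that this arm has $\tilde e_i^4\le16\ell^3A$. Therefore
\begin{equation}\label{eq:top}
n\,\E\big[\tilde e_1^4U_1^{n-1}\big]\le16\ell^3\,\E A .
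\end{equation}

For $n\ge3$, the probability that the three arms of highest rank all have gap at most $\ell$ is at most
\[
n\binom{n-1}2B^2(\ell+\varepsilon)^2\int_0^1u^{n-3}\,du\le n^2B^2(\ell+\varepsilon)^2 .
\]
By \eqref{eq:absorb}, those rounds contribute at most $4c_2(\ell)$.

In the remaining rounds, the arm of second highest rank is a leader and has gap $\Dl$. The absolute errors of the top two arms then sum to at least $\Dl$. So one of them, say $i$, has $2\tilde e_i\ge\Dl$. The other has expected reward within $2\tilde e_i$ of $h(\bx_i)$, and the remaining $n-2$ arms have rank below $U_i$. Conditioning on $(\bx_i,U_i)$ bounds the contribution of these rounds by
\[
n(n-1)\,\E\big[2\tilde e_1\,B(4\tilde e_1+\varepsilon)\,U_1^{n-2}\big]\le10n^2B\,\E\big[\tilde e_1^2U_1^{n-2}\big]+2nB\varepsilon^2 .
\]
For $n\ge3$, we have $\E U_1^{n-3}=1/(n-2)$. Cauchy--Schwarz and \eqref{eq:top} then give $\E[\tilde e_1^2U_1^{n-2}]\le(C/n)\sqrt{\ell^3\E A}$. For $n=2$, the event $U_1\le\ell$ contributes at most $\ell^3$ to $\E\tilde e_1^2$. By Cauchy--Schwarz, its complement contributes at most $C\sqrt{\ell^3\log(1/\ell)\,\E A}$. Since $nB\sqrt{\chi\ell^3\E A}\le\E A+c_2(\ell)$ and $B\ge1/2$, both cases give $\E\Dl\le C(\E A+c_2(\ell))$.

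\emph{The light arms.} A light arm has $w_i\le\min\{1,8\ell^3/\hD_i^3\}$. By \eqref{eq:compare}, it satisfies $w_i\Delta_i\le C\ell^3/\max\{\ell,\hD_i\}^2+CA$. Let $t$ range over $\{\ell,2\ell,4\ell,\dots\}\cap(0,2)$. Then
\begin{equation}\label{eq:Q}
\E Q\le C\E A+C\sum_t\frac{\ell^3}{t^2}N(t),\qquad N(t)=\pr\big(\exists i\in I:\ \hD_i\le t\big).
\end{equation}
Fix $t$, and call $v$ \emph{steep} if $P(v+t)>2P(v)$. On the event defining $N(t)$, the value $v=g_i$ is steep by \eqref{eq:kept}, and $g_{\max}\le v+t$. The events $\{g_{\max}\le v+t\}$ are nested. Hence
\[
N(t)\le\sup_{v\text{ steep}}G(v+t)^n,
\]
where $G$ is the distribution function of $g(\bx)$ and an empty supremum is $0$.

Fix a steep $v$ and let $s=G(v+t)$. Then $G(v)^n\le s^n/2$, so the event $v<g_{\max}\le v+t$ has probability at least $s^n/2$. By \eqref{eq:defect} and \eqref{eq:compare}, a leader has error at most $2b\le t/8+CA$. So on this event, either $A\ge t/C$, or some arm has expected reward in $[v-t,v+2t]$ while all other arms have score at most $v+t$. Markov's inequality and independence give
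\[
s^n/2\le C\,\E A/t+nB(3t+\varepsilon)\,s^{n-1}.
\]
Thus $s^n\le C\E A/t$ or $s\le16nB\max\{t,\varepsilon\}$. It follows that
\[
N(t)\le C\,\E A/t+\min\big\{1,(16nB\max\{t,\varepsilon\})^n\big\}.
\]

Insert this in \eqref{eq:Q}. The first term contributes at most $C\E A\sum_t(\ell/t)^3\le C\E A$. In the second term, the scales $t\le\varepsilon$ contribute at most $C\ell(nB\varepsilon)^2\le Cc_2(\ell)$. The scales $t>\varepsilon$ contribute at most
\[
C\ell^3n^2B^2\sum_t\min\big\{(16nBt)^{-2},(16nBt)^{n-2}\big\}.
\]
For $n\ge3$ the sum is bounded by two geometric series. For $n=2$ it has at most $\log_2(4T)$ terms, each at most $1$.
\end{proof}

\begin{lemma}\label{lem:chern}
Let $Y$ be a sum of independent variables in $[0,1]$. With probability at least $1-2e^{-\Lambda/4}$, both $Y\le2\E Y+\Lambda/2$ and $\E Y\le2Y+\Lambda/2$. For a fixed score, $\hP$ is calibrated with probability at least $1-2(\tau+1)e^{-\Lambda/4}$.
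\end{lemma}

\begin{proof}
The first claim follows from Markov's inequality, since $\E e^Y\le e^{2\E Y}$ and $\E e^{-Y}\le e^{-\E Y/2}$. By the quantile transform, the count in \eqref{eq:phat} can be written as the number of $\tau$ i.i.d.\ uniform variables in $[0,P(v)]$. Apply the first claim to the intervals $[0,k/\tau]$, $0\le k\le\tau$. By monotonicity, for every $v$, each of the count and $\tau P(v)$ is at most twice the other plus $\Lambda/2+2\le\Lambda$. This gives \eqref{eq:cal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Fix $\bth_0$, $\phi$ and $\bu^*$ as in Lemma~\ref{lem:net} below. Put $\zeta=h-\langle\bu^*,\phi\rangle$, so that $|\zeta|\le3S$ and $\E_\mu\zeta^2\le S^2/T$. Write
\[
\lambda=\Lambda/\tau,\qquad \phi_t=\phi(\bx_t),\qquad \Sigma=\E_\mu\phi\phi^\top,\qquad \hS=\frac1\tau\sum_t\phi_t\phi_t^\top .
\]
Then $a_k^2=2^k\lambda$, $a_K^2>1/2$ and $\sum_ka_k^2\le2$. Each event used below fails with probability at most $C/T^2$. In particular, all training inputs are regular in the sense of Lemma~\ref{lem:net}. Also, Lemma~\ref{lem:chern} gives $\hat\zeta^2:=\frac1\tau\sum_t\zeta(\bx_t)^2\le CS^2\lambda$.

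\emph{Covariance.} We use Theorem 7.7.1 of \citet{tropp}. Let $Z_t$ be independent centered symmetric matrices with $\lambda_{\max}(Z_t)\le1$ and $\sum_t\E Z_t^2\preceq M$. Then, for $y\ge\sqrt{\|M\|}+1/3$,
\[
\pr\Big(\lambda_{\max}\Big(\sum_tZ_t\Big)\ge y\Big)\le\frac{4\operatorname{tr}M}{\|M\|}\exp\Big(-\frac{y^2/2}{\|M\|+y/3}\Big).
\]
Take $R=(\Sigma+\lambda\mathbf I)^{-1/2}$ and $Z_t=R(\Sigma-\phi_t\phi_t^\top)R$. We may take $M=(\tau/\lambda)(R\Sigma R+\be\be^\top)$ for any unit vector $\be$. Then $\|M\|\le2\tau^2/\Lambda$ and $\operatorname{tr}M/\|M\|\le1+1/\lambda$. For $y=\tau/2$ the bound is at most $8Te^{-\Lambda/18}\le8/T^2$. Outside this event,
\begin{equation}\label{eq:cov}
\Sigma\preceq2\hS+\lambda\mathbf I .
\end{equation}

\emph{Decomposition.} Let $p_k(x)=\sum_{0\le l<2^k}(1-x)^l$. On $[0,1]$ we have $0\le xp_k(x)\le1$ and $xp_k(x)^2\le2^k$. The linear iterate of Lemma~\ref{lem:net} is $\bar\bu_{2^k}=p_k(\hS)\frac1\tau\sum_tr_t\phi_t$. Hence $\langle\phi,\bar\bu_{2^k}\rangle-h=b_k+\xi_k$, where
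\begin{align*}
b_k&=-\big\langle\phi,(\mathbf I-\hS)^{2^k}\bu^*\big\rangle+\langle\phi,\bv_k\rangle-\zeta,\qquad \bv_k=p_k(\hS)\frac1\tau\sum_t\zeta(\bx_t)\phi_t,\\
\xi_k&=\frac1\tau\sum_t\big(r_t-h(\bx_t)\big)\,\phi^\top p_k(\hS)\phi_t .
\end{align*}

\emph{Noise.} Fix $\bx$ and the training inputs. The squared coefficients of the rewards in $\xi_k(\bx)$ sum to at most $2^k/\tau$. By Hoeffding's inequality, $|\xi_k(\bx)|>a_k/2$ has probability at most $2e^{-\Lambda/2}$. Integrate over $\bx$, apply Markov's inequality, and use Lemma~\ref{lem:net}(2) with $1/T\le a_0/2$. With probability at least $1-C/T^2$, all $\bx$ outside a set of $\mu$-measure at most $2/T$ satisfy
\begin{equation}\label{eq:noise}
|F_k(\bx)-h(\bx)-b_k(\bx)|\le a_k\qquad(0\le k\le K).
\end{equation}

\emph{Bias.} For $x\in[0,1]$,
\[
\sum_k2^kx(1-x)^{2^{k+1}}\le x\sum_k\ \sum_{2^k\le l<2^{k+1}}(1-x)^l\le1 .
\]
With \eqref{eq:cov}, this gives $\sum_ka_k^2\,\E_\mu\langle\phi,(\mathbf I-\hS)^{2^k}\bu^*\rangle^2\le4\lambda\|\bu^*\|_2^2$. The bounds on $p_k$ give $\bv_k^\top\hS\bv_k\le\hat\zeta^2$ and $\|\bv_k\|_2^2\le2^k\hat\zeta^2$. So $\E_\mu\langle\phi,\bv_k\rangle^2\le3\hat\zeta^2$ by \eqref{eq:cov}. Altogether,
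\begin{equation}\label{eq:bias}
\sum_ka_k^2\,\E_\mu b_k^2\le CS^2\lambda .
\end{equation}

\emph{Aggregation.} Fix $\bx$ satisfying \eqref{eq:noise}, and call $k$ \emph{bad} if $|b_k(\bx)|>a_k$. If $k$ is not bad, the interval $[F_k(\bx)-2a_k,F_k(\bx)+2a_k]$ contains $h(\bx)$. Then $|y_k-h(\bx)|\le4a_k$, and step $k$ of \eqref{eq:agg} does not increase the error.

If no index is bad, the final error is at most $4a_0$. If the largest bad index is $k<K$, it is at most $4a_{k+1}=4\sqrt2\,a_k$. If $K$ is bad, it is at most $1\le\sqrt2\,a_K$. A bad index has $a_k^4\le a_k^2b_k(\bx)^2$, so in all cases
\[
(g(\bx)-h(\bx))^4\le256\lambda^2+1024\sum_ka_k^2b_k(\bx)^2 .
\]
Integrate and use \eqref{eq:bias}. The exceptional set contributes at most $2/T\le\lambda$.
\end{proof}

\begin{lemma}\label{lem:net}
Under Assumption~\ref{ass} and \eqref{eq:cond}, the following holds with probability at least $1-C/T^2$ over $\bth_0$. There are a set of \emph{regular} inputs, of $\cald$-measure at least $1-(nT)^{-8}$, and a feature map $\phi$ with $\|\phi\|_2\le1$, such that:
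\begin{enumerate}
\item[(1)] Some $\bu^*$ has $\|\bu^*\|_2\le2S$ and $\E_\cald(h-\langle\bu^*,\phi\rangle)^2\le S^2/(nT)$.
\item[(2)] Suppose all training inputs are regular. Let $\bth_s$ be the gradient descent iterates of the network. Let $\bar\bu_s$ be those of the linear model $\langle\phi,\bu\rangle$ on the same loss, started at $0$ with learning rate $1$. Then $|F(\bx;\bth_s)-\langle\phi(\bx),\bar\bu_s\rangle|\le1/T$ for all $s\le T$ and all regular $\bx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\phi(\bx)$ be $L^{-1/2}\nabla_{\bth}f(\bx;\bth_0)$ with the blocks of the first $L-1$ layers multiplied by $\sqrt2$. By homogeneity, $\sqrt L\,\tilde\phi$ is the gradient in the parameterization of \citet{arora}. Their Theorem 3.1 states the following. If $m\ge CL^6\epsilon^{-4}\log(L/\delta)$, then for fixed unit vectors $\bx,\bx'$, with probability at least $1-\delta$,
\begin{equation}\label{eq:ntk}
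|\langle\tilde\phi(\bx),\tilde\phi(\bx')\rangle-H(\bx,\bx')|\le\epsilon .
\end{equation}
We take $\epsilon=1/(2nT)$ and $\delta=(nT)^{-10}$. Put $\omega=\delta/(L2^Lm^{3/2})$. Call $\bx$ regular if, at initialization:
\begin{itemize}
\item $\|\tilde\phi(\bx)\|_2^2\le2$;
\item $\|\bw_1\bx\|_2\le5$, and $\|\bw_l\|_2\le5$ for $l\ge2$;
\item every hidden pre-activation has absolute value at least $\omega$.
\end{itemize}
For fixed $\bx$, the first condition follows from \eqref{eq:ntk}. By standard Gaussian bounds, outside an event of probability $CLe^{-m/C}$, the second holds and no layer shrinks the norm of its input by more than a factor $2$. Given previous layers with this property, each pre-activation is Gaussian with standard deviation at least $2^{-L}m^{-1/2}$. A union bound over the neurons shows that $\bx$ is irregular with probability at most $C\delta$.

By Fubini's theorem and Markov's inequality, with probability at least $1-C(nT)^{-2}$, the irregular inputs and the pairs violating \eqref{eq:ntk} each have measure at most $(nT)^{-8}$. Fix such a $\bth_0$. Let $\phi(\bx)=\nabla_{\bth}f(\bx;\bth_0)/\sqrt{2L}$ on regular inputs, and set $\phi=\tilde\phi=0$ elsewhere. Each block of $\phi$ is $1/2$ or $1/\sqrt2$ times that of $\tilde\phi$. In particular $\|\phi\|_2\le1$.

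(1) Let $\mathcal H$ and $\widetilde{\mathcal H}$ be the integral operators on $L^2(\cald)$ with kernels $H$ and $\langle\tilde\phi(\cdot),\tilde\phi(\cdot)\rangle$. Put $\beta=1/(nT)$. Their squared Hilbert--Schmidt distance is at most $\beta^2/4+27\beta^8\le\beta^2$. Hence $\mathcal H\preceq\widetilde{\mathcal H}+\beta$. By Assumption~\ref{ass}, $h=\mathcal H^{1/2}h_0$ with $\|h_0\|_{L^2(\cald)}\le S$. The ridge regression identity gives
\[
\min_{\bu}\Big\{\beta\|\bu\|_2^2+\E_\cald\big(h-\langle\bu,\tilde\phi\rangle\big)^2\Big\}=\beta\big\langle h,(\widetilde{\mathcal H}+\beta)^{-1}h\big\rangle\le\beta S^2 .
\]
Rescaling the blocks of the minimizer gives $\bu^*$.

(2) Put $\bu=\alpha\sqrt{2L}\,(\bth-\bth_0)$. In these coordinates the learning rate is $1$. At $\bu=0$ and a regular input, $F=0$ and $\nabla_{\bu}F=\phi$.

If $\|\bu\|_2\le2T$, each weight matrix moves by at most $2T/\alpha$. By induction over the layers, the pre-activation vectors of a regular input move by at most $C^LT/\alpha$. This is less than $\omega$ when the constant in \eqref{eq:cond} is large enough, so no activation changes sign. Each block of the gradient is then a product of weight matrices, fixed diagonal $0$--$1$ matrices and the input. Telescoping this product gives
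\[
\|\nabla_{\bu}F-\phi\|_2\le C^LT/\alpha\le\iota:=1/(9T^3),\qquad\text{and so}\qquad|F-\langle\phi,\bu\rangle|\le2T\iota .
\]
On this ball, the gradients of the two losses therefore differ by at most $7T\iota$. The linear update is nonexpansive and $\|\bar\bu_s\|_2\le s$. By induction on $s\le T$, the iterate $\bu_s$ stays in the ball and $\|\bu_s-\bar\bu_s\|_2\le7sT\iota$. The two predictions differ by at most $9T^2\iota=1/T$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All rewards below are Bernoulli, and the vectors $\be$ with different indices are orthonormal. The recursion for $H$ shows that it is a power series in $\langle\bx,\bx'\rangle$ with nonnegative coefficients. Its constant and linear coefficients are positive and depend only on $L$. So there is $C_L\ge1$ such that, in every dimension,
\begin{equation}\label{eq:affine}
\|a+\langle\bv,\cdot\rangle\|_H^2\le C_L\big(a^2+\|\bv\|_2^2\big).
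\end{equation}
Set $S_L=2\sqrt{C_L}$ and $s^2=S^2/C_L\ge4$.

Three of the four parts use the following \emph{pool instances}, which adapt the apple tasting idea of \citet{helmbold}. The parameters are $\Delta\in(0,1/4]$, $p\in(0,1]$, and positive integers $M,k$. With probability $1-p$, an arm is the \emph{safe} vector $\be_0$, of mean $1/2$. Otherwise it is uniform on the \emph{pool} $\{\be_{a,l}:a\in[M],\,l\in[k]\}$. Given $\omega\in\{0,\dots,k\}^M$, the arm $\be_{a,l}$ is \emph{good}, with mean $1/2+\Delta$, if $\omega_a=l$. Every other pool arm has mean $1/2-\Delta$.

These instances have $\kappa(\Delta)=0$. By \eqref{eq:affine}, $\|h\|_H^2\le C_L(\frac14+(4M+1)\Delta^2)$. This is at most $S^2$ for $M=M_S:=\lceil s^2/(8\Delta^2)\rceil$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Take $M=M_S$, $p=(\varepsilon_0/\Delta)^{4/(2n-1)}$ and $k=\lceil25600\,C_Lnp^{1-n}\rceil$. Then $\nu=np/k$ lies between $p^n/(51200\,C_L)$ and $p^n/6$. Since $nS^2=T\Delta^4p^{2n-1}$,
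\[
Mk\ge3200\,nS^2p^{1-n}/\Delta^2=3200\,T\Delta^2p^n .
\]
Lemma~\ref{lem:pool} gives $\Reg\ge c_LT\Delta p^n$, as required.

(b) Let $\Delta=(s^2/(1408T))^{1/4}$ and $N=\lceil s^2/(4\Delta^2)\rceil$. Then $N\ge352\Delta^2T$ and $\delta:=B\Delta\le1/(4n)$. Each arm has a type $a$, uniform on $[N]$, and an independent level $\xi$, uniform on $[-1/2,1/2]$. For $\omega\in\{\pm1\}^N$, set
\[
\bx=\big(\be_a+\xi\,\be_{N+1}+\sqrt{1-\xi^2}\,\be_{N+2}\big)/\sqrt2,\qquad h(\bx)=\tfrac12+\xi/B+\Delta\omega_a .
\]
Then $h(\bx)$ lies in $[1/4,3/4]$ and has density at most $B$. By \eqref{eq:affine}, $\|h\|_H^2\le C_L(\frac14+2/B^2+2N\Delta^2)\le S^2$.

Draw $\omega$ uniformly and fix a round. Let $\mathcal E$ be the event that the two highest levels are within $\delta$ of each other, and all other levels are more than $2\delta$ below the highest. Then
\[
\pr(\mathcal E)\ge\int_{2\delta}^1n(n-1)\delta(u-2\delta)^{n-2}\,du=n\delta(1-2\delta)^{n-1}\ge n\delta/2 .
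\]
Let $a,a'$ be the types of the two highest arms. They are independent and uniform, and independent of the levels, of $\omega$ and of the past. The event $\mathcal E'=\{\omega_a\ne\omega_{a'}\}$ has probability at least $1/4$. On $\mathcal E\cap\mathcal E'$, the one of these two arms with positive sign beats every other arm by at least $\Delta$.

Swapping $\omega_a$ and $\omega_{a'}$ preserves the prior and changes the best arm. Let $N_a$ be the number of earlier plays of type $a$. The two laws of the past have Kullback--Leibler divergence at most $22\Delta^2\,\E_\omega[N_a+N_{a'}]$. Conditionally on $\mathcal E\cap\mathcal E'$, this has mean at most $22\Delta^2\cdot8T/N\le1/2$. By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $1/2$. So the learner misses the best arm with conditional probability at least $1/4$. Summing over the rounds, some $\omega$ has
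\[
\Reg\ge T\Delta\,\pr(\mathcal E)/16\ge TnB\Delta^2/32\ge c_LnBS\sqrt T .
\]

(c) Apply Lemma~\ref{lem:pool} with $p=1$, $k=6n$, $\Delta=1/4$ and $M\ge1600\,n^2T^3$. It gives $\Reg\ge T/768$. The probability that a context repeats is at most $(nT)^2/(Mk)\le1/T$.

(d) For the second instance, use the construction in (b) with $B=4$, but give both arms the same level. Then $\pr(\mathcal E)=1$, and the same argument gives $\Reg\ge T\Delta/16\ge c_L\sqrt S\,T^{3/4}$.

For the first instance, present one safe arm and one uniform pool arm in random order. Take $\Delta=1/4$, $M=M_S$ and $k=\max\{6,\lceil10\sqrt{T/M}\rceil\}$. The last statement of Lemma~\ref{lem:pool} gives $\Reg\ge T/(128k)\ge c_LS\sqrt T$.
\end{proof}

\begin{lemma}\label{lem:pool}
Let $\nu=np/k\le1/6$ and $Mk\ge1600\,T\Delta^2(\nu+p^n)$. Every algorithm has $\Reg\ge T\nu\Delta/32$ on some pool instance. If each round instead consists of one safe arm and one uniform pool arm, the same holds with $\nu=1/k$ and with $p^n$ replaced by $0$.
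\end{lemma}

\begin{proof}
Draw the $\omega_a$ independently, equal to $0$ with probability $3/4$ and otherwise uniform on $[k]$. Let $R$ be the regret averaged over $\omega$, and suppose $R<T\nu\Delta/32$. Let $N_{a,l}$ be the number of plays of $\be_{a,l}$. Write $\E_{a,l}$ for expectation given $\omega_a=l$.

Playing a pool arm that is not good costs at least $\Delta$ whenever a safe arm is present. A round has no safe arm with probability $p^n$. Hence
\[
Y:=\sum_{a\in[M],\,l\in[k]}\E_{a,0}N_{a,l}\le\tfrac43\big(R/\Delta+Tp^n\big)\le\tfrac43T\big(\nu/32+p^n\big).
\]
By the chain rule, the laws of the history given $\omega_a=0$ and given $\omega_a=l$ have divergence at most $16\Delta^2\,\E_{a,0}N_{a,l}$. Here the history includes the learner's randomness.

Consider the sum over rounds of the probability of playing $\be_{a,l}$, given the history before the arms of that round are drawn. This sum has the same expectation as $N_{a,l}$. It is a function of the history that does not depend on $\omega$. It lies in $[0,T\nu/M]$, because $\be_{a,l}$ is present with probability at most $\nu/M$. Pinsker's inequality therefore gives
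\[
\E_{a,l}N_{a,l}\le\E_{a,0}N_{a,l}+\frac{T\nu}M\sqrt{8\Delta^2\,\E_{a,0}N_{a,l}} .
\]
By Jensen's inequality and $p^n/k\le\nu/2$, the expected number of plays of good arms is
\[
\frac1{4k}\sum_{a,l}\E_{a,l}N_{a,l}\le\frac Y{4k}+\frac{T\nu}4\sqrt{\frac{8\Delta^2Y}{Mk}}\le T\nu\Big(\frac1{96}+\frac16+\frac1{48}\Big)=\frac{19}{96}T\nu .
\]
Given $\omega$, the expected number of good arms in a round is at most $\nu$, and its mean over $\omega$ is $\nu/4$. By inclusion--exclusion, a round contains a good arm with probability at least $\frac\nu4(1-\frac\nu2)\ge\frac{22}{96}\nu$. Playing no good arm in such a round costs at least $\Delta$. Hence $R\ge\frac3{96}T\nu\Delta$, a contradiction.

In the variant, a safe arm is always present and each pool arm is present with probability $\nu/M$. The same proof applies.
\end{proof}

\end{document}
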